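# The exact Lagrange multiplier threshold for a double inertial Tseng method with half-space projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ugboh et al. (AIMS Mathematics, 2024) proposed a double inertial viscosity method for common solutions of a split generalized equilibrium problem, a fixed point problem and a monotone Lipschitz variational inequality. The feasible set is a level set of a convex function with Lipschitz gradient. The method contains a Tseng step with relaxation $\tau$, which projects onto the linearized constraint, and its step size is controlled by a secant test with constant $\mu$. We determine exactly how large the Lagrange multiplier $l$ of the selected solution may be. Put
$$l^*=\min_{0\le a<\mu}\frac{(1-a)\,(2-\tau(1-a))}{2\sqrt{\mu^2-a^2}}.$$
If $l\le l^*$, and the resolvent and averaging parameters stay away from zero, the method converges strongly. For every $l>l^*$ and every admissible choice of parameters, we construct a smooth, strongly monotone problem in $\mathbb R^3$ with a Slater point on which the method, with a suitable contraction and starting point, approaches a cycle and never reduces its step size. In a higher dimension, the operator can be the gradient of a strongly convex function. The published convergence theorem, which places no condition on $l$, is therefore false as stated. We also find the exact threshold when the test uses any other monotone norm or is enforced by backtracking.

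**Keywords:** variational inequality; Tseng's method; half-space projection; self-adaptive step size; Lagrange multiplier; counterexample

**Mathematics Subject Classification:** 47H05, 47J25, 65K15, 90C25

## 1. Introduction

Let $H$ be a real Hilbert space, let $B:H\to H$ be monotone and Lipschitz continuous, and let $K=\{s\in H:q(s)\le0\}$, where $q$ is convex and has a Lipschitz gradient $q'$. The variational inequality problem asks for $p\in K$ such that
$$\langle Bp,s-p\rangle\ge0\quad\forall s\in K.\tag{1.1}$$
We write $VI(K,B)$ for its solution set. A number $l\ge0$ is a *multiplier* of a solution $p$ if
$$Bp=-l\,q'(p),\qquad l\,q(p)=0.\tag{1.2}$$
Every solution has a multiplier if there is a Slater point, that is, a point where $q<0$ (see [9]).

The methods of Korpelevich [11] and Tseng [14] solve (1.1) by projecting onto $K$. Following an idea of Fukushima [5], one may project instead onto
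$$K(y)=\{s\in H:q(y)+\langle q'(y),s-y\rangle\le0\}\supseteq K,$$
for which there is an explicit formula. Censor, Gibali and Reich [3] proposed an extragradient method of this kind. He and Wu [8] and Cao and Guo [2] proved convergence of such methods when $\|Bs\|\le M\|q'(s)\|$ on the boundary of $K$, with step sizes that depend on $M$. A related inertial scheme appears in [16]. Complexity results for other algorithms with functional constraints can be found in [17–19].

Ugboh et al. [15] studied common solutions of (1.1), a split generalized equilibrium problem and a fixed point problem. Their double inertial viscosity algorithm treats (1.1) by the step
$$\begin{cases}u_m=P_{K(y_m)}(y_m-\lambda_mBy_m),\\ v_m=(1-\tau)y_m+\tau u_m+\tau\lambda_m(By_m-Bu_m),\end{cases}\tag{1.3}$$
with
$$\lambda_{m+1}=\min\left\{\lambda_m,\ \frac{\mu\|y_m-u_m\|}{\sqrt{\|By_m-Bu_m\|^2+\|q'(y_m)-q'(u_m)\|^2}}\right\}.\tag{1.4}$$
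This rule is attractive because it uses neither a Lipschitz constant nor $M$. Theorem 3.1 of [15] asserts strong convergence for all $\mu,\tau\in(0,1)$. However, the argument following inequality (3.30) there takes for granted that $l<1$ and that
$$l^2<2-\tau-\mu^2-2(1-\tau)\mu.\tag{1.5}$$
Neither inequality follows from the hypotheses. This raises the following question.

**Question.** For which multipliers is the algorithm of [15] guaranteed to converge?

We show that the answer is precisely $l\le l^*$, with $l^*$ as in the abstract. Sufficiency (Theorem 3.1) comes from sharpening the distance estimate of [15]. Our main contribution is necessity (Theorem 3.2), which shows that no other argument can enlarge the range. Failure occurs for every $l>l^*$ in every dimension at least three. When the dimension is unrestricted, it occurs even for strongly convex minimization. To our knowledge, only sufficient conditions on the multiplier were previously available for half-space methods with a secant test.

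A single bad step does not prevent convergence. We need a closed orbit on which the distance estimate is almost an equality, and all of its points must be compatible with one monotone operator and one convex constraint. The strategy of prescribing a cycle, interpolating the data and making the cycle stable is taken from Goujaud, Dieuleveut and Taylor [6, 7], who applied it to unconstrained momentum methods. See [12] for operator interpolation. The new ingredients here are the two cycles and a compression of the direction normal to $K$, which makes motion in that direction almost invisible to the test (1.4).

Section 2 collects the tools. Section 3 contains the convergence theorem and the counterexamples. In Section 4 we evaluate the threshold, and Section 5 concludes the paper.

## 2. Preliminaries

We denote strong and weak convergence by $\to$ and $\rightharpoonup$, and the fixed point set of a mapping $S$ by $F(S)$. For a nonempty closed convex set $C$, we have $u=P_Cs$ if and only if $u\in C$ and $\langle s-u,t-u\rangle\le0$ for all $t\in C$.

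**Definition 2.1.** Let $\rho<1$. A mapping $S:H\to H$ with $F(S)\ne\emptyset$ is *$\rho$-demimetric* if
$$\langle s-p,s-Ss\rangle\ge\tfrac{1-\rho}{2}\|s-Ss\|^2\quad\forall s\in H,\ p\in F(S).$$

Any $p$ that satisfies these inequalities for all $s$ is a fixed point (take $s=p$). Hence $F(S)$ is closed and convex.

**Lemma 2.1** (see [1]). *The following statements hold.*

1. *If $q:H\to\mathbb R$ is convex and $q'$ is $L$-Lipschitz, then*
$$q(y)\ge q(u)+\langle q'(u),y-u\rangle+\tfrac1{2L}\|q'(y)-q'(u)\|^2\quad\forall y,u\in H.$$
2. *If $B$ is monotone and continuous and $p\in K$, then $p\in VI(K,B)$ if and only if $\langle Bs,s-p\rangle\ge0$ for all $s\in K$.*
3. *If $J:H\to H$ is nonexpansive, then $I-J$ is demiclosed at zero: $x_m\rightharpoonup x$ and $x_m-Jx_m\to0$ imply $Jx=x$.*

**Lemma 2.2** ([13]). *Let $E_m\ge0$, $\alpha_m\in(0,1)$, $\sum\alpha_m=\infty$ and $E_{m+1}\le(1-\alpha_m)E_m+\alpha_mc_m$. If $\limsup_jc_{m_j}\le0$ for every subsequence with $\liminf_j(E_{m_j+1}-E_{m_j})\ge0$, then $E_m\to0$.*

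Let $F,\phi$ be bifunctions on a nonempty closed convex set $C$. We denote by $EP(F,\phi)$ the set of $s\in C$ with $F(s,t)+\phi(t,s)-\phi(s,s)\ge0$ for all $t\in C$. For $r>0$, the resolvent $J_rx$ is the point $s\in C$ such that
$$F(s,t)+\phi(t,s)-\phi(s,s)+\tfrac1r\langle t-s,s-x\rangle\ge0\quad\forall t\in C.$$
We call $(F,\phi)$ *regular* if every $J_r$ is everywhere defined, single valued and firmly nonexpansive. In that case $F(J_r)=EP(F,\phi)$. Regularity is what [15, Lemma 2.4], quoted from [4], provides under the assumptions of [15], and it is all we shall use. The zero pair satisfies those assumptions and has $J_r=P_C$.

**Lemma 2.3.** *Let $(F,\phi)$ be regular and $r_m\ge r>0$. If $x_m\rightharpoonup x$ and $x_m-J_{r_m}x_m\to0$, then $x\in EP(F,\phi)$.*

*Proof.* Put $s_m=J_{r_m}x_m$. The definition gives $s_m=J_r\big(s_m+\frac r{r_m}(x_m-s_m)\big)$. Hence $\|s_m-J_rs_m\|\le\|x_m-s_m\|\to0$, and Lemma 2.1(3) applies. □

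**Definition 2.2.** Let $D\subset\mathbb R^n$ be finite. A mapping $B:D\to\mathbb R^n$ is *strictly monotone* if $\langle Bs-Bs',s-s'\rangle>0$ for all distinct $s,s'\in D$. It has a *strict potential* if there is $\varphi:D\to\mathbb R$ with
$$\varphi(s)-\varphi(s')<\langle Bs,s-s'\rangle\quad\text{for all distinct }s,s'\in D.\tag{2.1}$$

The second property implies the first. The next lemma is a form of the usual interpolation arguments [7, 12].

**Lemma 2.4.** *Let $B:D\to\mathbb R^n$ be strictly monotone. For every sufficiently small $\varepsilon>0$, it extends to a $C^\infty$, Lipschitz, $\varepsilon$-strongly monotone operator on $\mathbb R^n$ such that $B-\varepsilon I$ is constant near each point of $D$. If $B$ has a strict potential, the extension can be chosen to be a gradient.*

*Proof.* For small $\varepsilon$, the mapping $B_0=B-\varepsilon I$ satisfies the same strict inequalities on $D$. Extend $B_0$ as a constant to a small ball around each point of $D$. If the balls are small enough, there is $c>0$ such that
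$$\langle B_0s-B_0s',s-s'\rangle\ge c\|B_0s-B_0s'\|^2$$
on their union. Thus $I-2cB_0$ is nonexpansive there. By Kirszbraun's theorem [10], it has a nonexpansive extension $U$ to $\mathbb R^n$. Then $(I-U)/(2c)$ is a monotone Lipschitz extension of $B_0$. Convolve it with a smooth, even probability density of small support, and add $\varepsilon I$.

If (2.1) holds, consider instead $x\mapsto\max_{s\in D}\{\varphi(s)+\langle B_0s,x-s\rangle\}$. This function is convex and Lipschitz, and near each $s\in D$ it is affine with gradient $B_0s$. Convolve it in the same way, add $\frac\varepsilon2\|x\|^2$ and take the gradient. □

## 3. Main results

We first state the algorithm of [15], allowing a more general step size test.

**Assumption 3.1.**

**Condition A.**

1. $H_1,H_2$ are real Hilbert spaces and $K=\{s\in H_1:q(s)\le0\}$, where $q$ is convex and $q'$ is $L_2$-Lipschitz. The operator $B:H_1\to H_1$ is monotone and $L_1$-Lipschitz. We take $L_1,L_2>0$.
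2. $A:H_1\to H_2$ is bounded and linear. The pairs $(F_1,\phi_1)$ on $K$ and $(F_2,\phi_2)$ on a closed convex set $Q\subseteq H_2$ are regular, with resolvents $J^1_r$ and $J^2_r$.
3. $S_1,\dots,S_N:H_1\to H_1$ are $\rho$-demimetric, and each $I-S_i$ is demiclosed at zero.
4. The closed convex set
$$\Omega=VI(K,B)\cap\bigcap_{i=1}^NF(S_i)\cap EP(F_1,\phi_1)\cap A^{-1}\big(EP(F_2,\phi_2)\big)$$
is nonempty, and $f:H_1\to H_1$ is a contraction with constant $k<1$. The unique point $p$ with $p=P_\Omega f(p)$ has a multiplier $l$.

**Condition B.**

1. $\alpha_m,\beta_m,\eta_m,\psi_m\in(0,1)$, $\alpha_m+\beta_m+\eta_m=1$, $\inf\beta_m>0$, $\inf\eta_m>0$, $\alpha_m\to0$ and $\sum\alpha_m=\infty$. Also $\epsilon_m\ge0$ and $\epsilon_m/\alpha_m\to0$.
2. $\inf r_m>0$, $\inf\omega_m>0$, $\omega_m<1-\rho$, $\lambda_1>0$, $\mu\in(0,1)$ and $\tau\in(0,1]$.
3. $\mathcal N$ is a norm on $\mathbb R^2$ that is nondecreasing in each variable on $[0,\infty)^2$, with $\mathcal N(1,0)=1$.

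**Algorithm 3.1.** Take $s_0,s_1\in H_1$.

**Step 1.** Choose $\delta_m,\theta_m\ge0$ with $\max\{\delta_m,\theta_m\}\|s_m-s_{m-1}\|\le\epsilon_m$. Compute
$$z_m=s_m+(1-\alpha_m)\delta_m(s_m-s_{m-1}),\qquad w_m=s_m+(1-\psi_m)\theta_m(s_m-s_{m-1}),$$
$$D_m=(I-J^2_{r_m})Aw_m,\qquad y_m=J^1_{r_m}(w_m-\gamma_mA^*D_m),$$
where $\inf\gamma_m>0$ and $\gamma_m\|A^*D_m\|^2\le\|D_m\|^2$.

**Step 2.** Compute $u_m,v_m$ by (1.3) and set
$$\lambda_{m+1}=\min\left\{\lambda_m,\ \frac{\mu\|y_m-u_m\|}{\mathcal N(\|By_m-Bu_m\|,\|q'(y_m)-q'(u_m)\|)}\right\},\tag{3.1}$$
with $\lambda_{m+1}=\lambda_m$ if the denominator vanishes.

**Step 3.** Compute
$$s_{m+1}=\alpha_mf(z_m)+\beta_mv_m+\frac{\eta_m}N\sum_{i=1}^N\big((1-\omega_m)v_m+\omega_mS_iv_m\big).$$

**Remark 3.1.** With the Euclidean norm $\mathcal N$, this includes Algorithm 3.1 of [15]. We have added lower bounds on $r_m$ and $\omega_m$, which are not listed there, and made the existence of a multiplier explicit. We define $f$ on all of $H_1$ because $z_m$ need not lie in $K$. When $D_m=0$, the value of $\gamma_m$ plays no role.

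Define
$$\Phi(a)=(1-a)\Big(1-\frac{\tau(1-a)}2\Big),\qquad\mathcal R=\{(a,b)\in[0,\infty)^2:\mathcal N(a,b)\le\mu\},$$
$$l^*=\min\Big\{\frac{\Phi(a)}b:(a,b)\in\mathcal R,\ b>0\Big\}.\tag{3.2}$$
On the compact set $\mathcal R$ we have $a\le\mu$ and $\Phi(a)\ge\Phi(\mu)>0$. Hence the minimum is attained and is positive. For the Euclidean norm, (3.2) is the number in the abstract.

### 3.1. Convergence for $l\le l^*$

In the next two lemmas, $\{y_m\}$ is an arbitrary sequence in $H_1$, and $u_m,v_m,\lambda_m$ are given by Step 2. By (3.1), $\{\lambda_m\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/\mathcal N(L_1,L_2)\}$. In particular, $\lambda_m/\lambda_{m+1}\to1$.

**Lemma 3.1.** *Let $p\in VI(K,B)$ have a multiplier $l\le l^*$. There is $c>0$ such that, for all large $m$,*
$$\|v_m-p\|^2\le\|y_m-p\|^2-c\|y_m-u_m\|^2.$$

*Proof.* Put $d=y_m-u_m$, $e=\lambda_m(By_m-Bu_m)$ and $h=d-e$, so that $v_m=y_m-\tau h$. Let
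$$a_m=\frac{\|e\|}{\|d\|},\qquad b_m=\frac{\lambda_m\|q'(y_m)-q'(u_m)\|}{\|d\|},$$
with $a_m=b_m=0$ if $d=0$. Then $\mathcal N(a_m,b_m)\le\mu\lambda_m/\lambda_{m+1}$. Thus $\{(a_m,b_m)\}$ is bounded and its cluster points lie in $\mathcal R$.

Since $p\in K(y_m)$, we have $\langle d-\lambda_mBy_m,u_m-p\rangle\ge0$. Monotonicity, (1.2) and convexity now give
$$\langle h,u_m-p\rangle\ge\lambda_m\langle Bu_m,u_m-p\rangle\ge-\lambda_ml\langle q'(p),u_m-p\rangle\ge-\lambda_ml\,q(u_m).$$
Moreover,
$$2\langle h,d\rangle-\tau\|h\|^2=(2-\tau)\|d\|^2-2(1-\tau)\langle e,d\rangle-\tau\|e\|^2\ge2\Phi(a_m)\|d\|^2.$$
Expanding $\|y_m-p-\tau h\|^2$, we obtain
$$\|v_m-p\|^2\le\|y_m-p\|^2-2\tau\Phi(a_m)\|d\|^2+2\tau l\lambda_mq(u_m).\tag{3.3}$$
Because $u_m\in K(y_m)$, Lemma 2.1(1) and $\lambda_m\le\lambda_1$ yield
$$\lambda_mq(u_m)\le\lambda_m\big(q(u_m)-q(y_m)+\langle q'(y_m),d\rangle\big)\le\Big(b_m-\frac{b_m^2}{2\lambda_1L_2}\Big)\|d\|^2.\tag{3.4}$$
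Therefore $\|v_m-p\|^2\le\|y_m-p\|^2-2\tau\Psi(a_m,b_m)\|d\|^2$, where
$$\Psi(a,b)=\Phi(a)-lb+\frac{lb^2}{2\lambda_1L_2}.$$
Let $(a,b)\in\mathcal R$. If $lb=0$, then $\Psi(a,b)=\Phi(a)>0$. Otherwise $\Phi(a)-lb\ge0$ and the last term is positive. So $\Psi>0$ on $\mathcal R$, and hence $\liminf\Psi(a_m,b_m)>0$. □

**Lemma 3.2.** *If $y_m\rightharpoonup s^*$ and $y_m-u_m\to0$ along a subsequence, then $s^*\in VI(K,B)$.*

*Proof.* Along the subsequence, $q(y_m)\le\langle q'(y_m),y_m-u_m\rangle\to0$. Weak lower semicontinuity gives $s^*\in K$. For $s\in K\subseteq K(y_m)$, monotonicity gives
$$0\le\langle u_m-y_m+\lambda_mBy_m,s-u_m\rangle\le\lambda_m\langle Bs,s-y_m\rangle+o(1).$$
Hence $\langle Bs,s-s^*\rangle\ge0$, and Lemma 2.1(2) applies. □

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and $l\le l^*$. Then every sequence $\{s_m\}$ generated by Algorithm 3.1 converges strongly to $p$.*

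*Proof.* Given Lemma 3.1, we follow the usual viscosity argument, as in [15]. Put
$$x_m=w_m-\gamma_mA^*D_m,\qquad\chi_m=\frac{\eta_m\omega_m}{1-\alpha_m},\qquad t_m=v_m-\frac{\chi_m}N\sum_{i=1}^N(v_m-S_iv_m).$$
Then $s_{m+1}=\alpha_mf(z_m)+(1-\alpha_m)t_m$. Firm nonexpansiveness gives $\langle D_m,Aw_m-Ap\rangle\ge\|D_m\|^2$ and
$$\|x_m-p\|^2\le\|w_m-p\|^2-\gamma_m\|D_m\|^2,\qquad\|y_m-p\|^2\le\|x_m-p\|^2-\|x_m-y_m\|^2.$$
Definition 2.1 and convexity of the squared norm give
$$\|t_m-p\|^2\le\|v_m-p\|^2-\frac{\chi_m(1-\rho-\chi_m)}N\sum_{i=1}^N\|v_m-S_iv_m\|^2.$$
Here $\chi_m\ge\eta_m\omega_m$ and $1-\rho-\chi_m\ge(1-\rho)\beta_m$ are bounded away from zero. Together with Lemma 3.1, these estimates show that, for some $c>0$ and all large $m$,
$$\|t_m-p\|^2\le\|w_m-p\|^2-c\,\Theta_m,\tag{3.5}$$
where
$$\Theta_m=\gamma_m\|D_m\|^2+\|x_m-y_m\|^2+\|y_m-u_m\|^2+\sum_{i=1}^N\|v_m-S_iv_m\|^2.$$

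Both $w_m$ and $z_m$ are within $\epsilon_m$ of $s_m$. For large $m$ it follows that
$$\|s_{m+1}-p\|\le(1-(1-k)\alpha_m)\|s_m-p\|+\epsilon_m+\alpha_m\|f(p)-p\|,$$
so $\{s_m\}$ is bounded. Let $E_m=\|s_m-p\|^2$. From (3.5) and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, we get
$$E_{m+1}\le E_m-c(1-\alpha_m)\Theta_m+O(\alpha_m),\tag{3.6}$$
$$E_{m+1}\le(1-(1-k)\alpha_m)E_m+\alpha_m\big(2\langle f(p)-p,s_{m+1}-p\rangle+o(1)\big).\tag{3.7}$$

Consider a subsequence along which $\liminf(E_{m+1}-E_m)\ge0$. By (3.6), $\Theta_m\to0$ along it. We also have $\|x_m-w_m\|^2\le\gamma_m\|D_m\|^2$ and $\|v_m-y_m\|\le(1+\lambda_1L_1)\|y_m-u_m\|$. Hence the mutual distances of $w_m,x_m,y_m,u_m,v_m,t_m,s_{m+1}$ tend to zero along the subsequence.

Let $s^*$ be a weak cluster point of the corresponding points $s_{m+1}$. Lemma 2.3, applied to $x_m$ and to $Aw_m$, Lemma 3.2 and the demiclosedness of $I-S_i$ show that $s^*\in\Omega$. Thus $\langle f(p)-p,s^*-p\rangle\le0$. Lemma 2.2 and (3.7) now give $E_m\to0$. □

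### 3.2. Failure for $l>l^*$

Fix $l>l^*$. By (3.2) and continuity, we can choose $a,b>0$ with $\mathcal N(a,b)<\mu$ and $\Phi(a)<lb$. Since $\Phi(a)<1-a$, we can then choose $l_0\le l$ such that
$$(1-a)\Big(1-\frac\kappa2\Big)=\Phi(a)<l_0b<1-a,\qquad\text{where }\kappa=\tau(1-a)\in(0,1).\tag{3.8}$$
These numbers remain fixed throughout this subsection.

Let $X$ be a Euclidean space. We write points of $X\times\mathbb R$ as $(x,\zeta)$, identify $X$ with $X\times\{0\}$, and put $\mathbf e=(0,1)$ and $\Pi(x,\zeta)=x$. The following definition describes a cycle of (1.3) in the limit where displacements along $\mathbf e$ have zero length.

**Definition 3.1.** A *template* consists of pairwise distinct points $0,y_j,u_j\in X\times\mathbb R$, indexed by $j$ modulo some $T\ge2$, numbers $\nu_j>0$, and a function $q_0$ that is a maximum of finitely many affine functions and is affine near each of these points. With
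$$d_j=\Pi(y_j-u_j),\qquad h_j=\Pi(y_j-y_{j+1})/\tau,$$
we require the following.

- **(T1)** $q_0(0)=0$, $q_0'(0)=\mathbf e$, $q_0(y_j)\le0$ and $q_0(y_j)+\langle q_0'(y_j),u_j-y_j\rangle=0$.
- **(T2)** $q_0'(y_j)-q_0'(u_j)\in X$ and $\mathcal N(\|d_j-h_j\|,\|q_0'(y_j)-q_0'(u_j)\|)<\mu\|d_j\|$.
- **(T3)** The mapping $V$ given by
$$V(0)=-l_0\mathbf e,\qquad V(y_j)=d_j-\nu_jq_0'(y_j),\qquad V(u_j)=h_j-\nu_jq_0'(y_j)$$
is strictly monotone.

**Lemma 3.3.** *Suppose that a template exists in $X\times\mathbb R$. Let $H_1\supseteq X\times\mathbb R$ be a Hilbert space and let $\lambda_1>0$. Then there are $q$ and $B$ as in Condition A(1), distinct nonzero points $Y_j\in K$ indexed modulo $T$, and constants $\bar r>0$ and $\varrho\in(0,1)$ with the following properties.*

1. *$q$ and $B$ are $C^\infty$, and $B$ is strongly monotone. Moreover, $q(0)=0$, $q'(0)$ is a positive multiple of $\mathbf e$, and $B0=-lq'(0)$.*
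2. *If $\|y-Y_j\|\le2\bar r$ and $u,v$ are obtained from $y$ by (1.3) with step size $\lambda_1$, then*
$$\lambda_1\mathcal N(\|By-Bu\|,\|q'(y)-q'(u)\|)<\mu\|y-u\|,\qquad\|v-Y_{j+1}\|\le\varrho\|y-Y_j\|.\tag{3.9}$$

*If $V$ has a strict potential, then $B$ can be chosen to be a gradient.*

*Proof.* It suffices to treat $l=l_0$ and $\lambda_1=1$. Indeed, multiplying $q$ by $l_0/l\le1$ changes the multiplier to $l$, leaves $K$ and every $K(y)$ unchanged, and preserves (3.9). Dividing both $q$ and $B$ by $\lambda_1$ then gives the general step size.

For $M>0$, let $\Lambda(x,\zeta)=(x,M\zeta)$ and put
$$q=q_0\circ\Lambda,\qquad Y_j=\Lambda^{-1}y_j,\qquad U_j=\Lambda^{-1}u_j.$$
Prescribe
$$B0=-l_0q'(0),\qquad BY_j=Y_j-U_j-\nu_jq'(Y_j),\qquad BU_j=\frac{Y_j-Y_{j+1}}\tau-\nu_jq'(Y_j).$$
By (T1), $Y_j\in K$ and the inequality defining $K(Y_j)$ is an equality at $U_j$. Since $Y_j-BY_j-U_j=\nu_jq'(Y_j)$, we obtain
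$$U_j=P_{K(Y_j)}(Y_j-BY_j),\qquad Y_{j+1}=(1-\tau)Y_j+\tau U_j+\tau(BY_j-BU_j).\tag{3.10}$$

Let $M\to\infty$. For each template point $s$, we have $q'(\Lambda^{-1}s)=\Lambda q_0'(s)$, and therefore $\Lambda^{-1}B(\Lambda^{-1}s)\to V(s)$. Consequently,
$$\langle B(\Lambda^{-1}s),\Lambda^{-1}s-\Lambda^{-1}s'\rangle\to\langle V(s),s-s'\rangle$$
for all template points $s,s'$. So, for large $M$, the prescribed data are strictly monotone, and they have a strict potential if $V$ does. Furthermore,
$$Y_j-U_j\to d_j,\qquad BY_j-BU_j\to d_j-h_j,\qquad q'(Y_j)-q'(U_j)=q_0'(y_j)-q_0'(u_j).$$
By (T2), the first inequality in (3.9) holds at $(Y_j,U_j)$ for large $M$. Fix such an $M$.

Extend $B$ by Lemma 2.4, with $\varepsilon<\mu$. Convolve $q$ with a smooth, even probability density of small support. The result is convex, has a Lipschitz gradient, and is unchanged near $0,Y_j,U_j$. On the orthogonal complement of $X\times\mathbb R$ in $H_1$, let $B$ act as $\varepsilon I$, and let $q$ be independent of that component. This proves (1).

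For $y$ near $Y_j$ we have $K(y)=K(Y_j)$, so (3.10) gives $\|u-U_j\|\le(1-\varepsilon)\|y-Y_j\|$. It also gives
$$v-Y_{j+1}=\big(1-\tau(1-\varepsilon)\big)(y-Y_j)+\tau(1-\varepsilon)(u-U_j).$$
This proves the second inequality in (3.9), with $\varrho=1-\tau\varepsilon(1-\varepsilon)$. The first follows by continuity. □

Our first template consists of one long step followed by a slow return along a circular arc about the solution.

**Lemma 3.4.** *A template exists with $X=\mathbb R^2$.*

*Proof.* Identify $X$ with $\mathbb C$. We choose $R$ large, then an integer $n$ large, and finally $Z$ large. Write $\varepsilon=1/R$. Constants in $O(1/n)$ may depend on $R$. The symbol $o(1)$ refers to letting first $n\to\infty$ and then $R\to\infty$. All error terms are uniform in $j$ and independent of $Z$.

*The points.* Let
$$\xi=\xi_0+\frac{i\kappa}{\tau Rn}\quad(0<\xi_0<n^{-2}),\qquad\Xi=1-\tau\xi(1-\xi),\qquad x_j=iR\,\Xi^{\,j-n-1}\quad(1\le j\le n).$$
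Take $T=n+1$ and set
$$y_j=(x_j,0),\qquad u_j=((1-\xi)x_j,0)\qquad(1\le j\le n),$$
$$y_0=(iR,-Z),\qquad u_0=(iR-1,\bar\zeta),\qquad\bar\zeta=b\,\frac{1+\varepsilon^2}{1-\varepsilon^2}.$$
Call $y_j,u_j$ with $1\le j\le n$ the *slow points*. Each equation $\Xi^r=1$ with $r\ne0$, and each equation $\Xi^r=1-\xi$, has finitely many solutions $\xi$. We can therefore choose $\xi_0$ so that all the points are distinct.

We have $x_j=iRe^{it/R}+O(1/n)$ with $t=\kappa(n+1-j)/n\in(0,\kappa]$. Hence every slow point $(x,0)$ satisfies
$$-\kappa'<\operatorname{Re}x<\varepsilon^2,\qquad\operatorname{dist}(x-iR,[-\kappa,0])=o(1),\qquad\xi x=o(1),\tag{3.11}$$
where $\kappa'=(1+\kappa)/2$. For $1\le j\le n$, we have $d_j=\xi x_j$ and $h_j=\xi(1-\xi)x_j$. Also $d_0=1$ and $h_0=\frac{iR}\tau(1-e^{i\kappa/R})+O(1/n)$, so
$$h_0=1-a+o(1),\qquad R\operatorname{Im}h_0=\frac{(1-a)\kappa}2+o(1).\tag{3.12}$$

*The constraint.* Define
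$$q_0(x,\zeta)=\max\big\{\zeta,\ \ (1-\varepsilon^2)\zeta+b(\operatorname{Re}x-\varepsilon^2),\ \ (1-\varepsilon^2)\zeta-\varepsilon(\operatorname{Re}x+\kappa')\big\}.$$
At $0$ and at the slow points, only the first function is active, by (3.11). At $y_0$, only the second is active once $Z>b$ and $b\varepsilon<\kappa'$, and its value is negative. At $u_0$, the three values are $\bar\zeta$, $0$ and $\bar\zeta-\varepsilon^2\bar\zeta+\varepsilon(1-\kappa')$. Thus only the third is active there when $R$ is large. This proves (T1).

For $j=0$, we have $q_0'(y_0)-q_0'(u_0)=(b+\varepsilon,0)$ and $|d_0-h_0|=a+o(1)$. For $1\le j\le n$, the two gradients coincide and $|d_j-h_j|=|\xi||d_j|$. Since $\mathcal N(a,b)<\mu$, condition (T2) follows.

*Monotonicity.* Take $\nu_0=1/b$ and $\nu_j=(1-2\varepsilon^2)/b$ for $1\le j\le n$. Then
$$V(y_0)=\Big(0,-\frac{1-\varepsilon^2}b\Big),\qquad V(u_0)=\Big(h_0-1,-\frac{1-\varepsilon^2}b\Big),$$
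and $V(x,0)=\big(\xi x,-(1-2\varepsilon^2)/b\big)$ at every slow point. Write $W(s,s')=\langle V(s)-V(s'),s-s'\rangle$. There are five kinds of pairs.

1. If $s,s'$ are distinct and each is a slow point or $0$, then $W(s,s')=\xi_0\|s-s'\|^2>0$.
2. If $s$ is a slow point or $0$, then $W(y_0,s)$ is affine in $Z$, with slope $\varepsilon^2/b$ or $(1-\varepsilon^2)/b-l_0$, respectively. Both slopes are positive for large $R$, by (3.8). So $W(y_0,s)>0$ for large $Z$.
3. $W(y_0,u_0)=1-\operatorname{Re}h_0=a+o(1)>0$.
4. If $s=(x,0)$ is slow, then (3.11) and (3.12) give
$$W(u_0,s)=\langle h_0-1-\xi x,\ iR-1-x\rangle-\frac{\varepsilon^2\bar\zeta}b\ge a(1-\kappa)+o(1)>0.$$
5. By (3.12) and (3.8),
$$W(u_0,0)=1-\operatorname{Re}h_0+R\operatorname{Im}h_0+\Big(l_0-\frac{1-\varepsilon^2}b\Big)\bar\zeta=l_0b-\Phi(a)+o(1)>0.$$

This proves (T3). □

The slow return above is driven by a rotation. To obtain a gradient, we use instead a long cycle of almost orthogonal steps.

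**Lemma 3.5.** *For all sufficiently large $n$, there is a template with $X=\mathbb R^{n^2}$ for which $V$ has a strict potential.*

*Proof.* Let $T=n^2$, and let $e_j$, indexed modulo $T$, be the standard basis of $X$.

*The points.* Put $d_j=e_j-\frac1T\sum_ie_i$. Since $\sum_jd_j=0$, there are points $x_j$ with
$$x_{j+1}=x_j-\kappa d_j,\qquad\sum_jx_j=0.$$
Let $\hat x_j=x_j-d_j$. Define $c_0=c_T=0$ and $c_r=(1-1/n)^{r-1}$ for $1\le r<T$, and put
$$G_j=\sum_{r=0}^{T-1}(c_{r+1}-c_r)e_{j+r}.$$
For large $n$ we have $c_{T-1}<1/T$. Convexity of $r\mapsto(1-1/n)^{r-1}$ then gives
$$c_r\le\frac{T-r}{T-1}\qquad(1\le r<T).\tag{3.13}$$
The coordinates of $G_j$ sum to zero, so $\langle G_j,d_{j+r}\rangle=c_{r+1}-c_r$. Thus $\langle G_j,d_j\rangle=1$, $\|d_j\|^2=1-1/T$, and for $1\le r<T$,
$$\langle d_j,d_{j+r}\rangle=-\frac1T,\qquad-\frac1n\le\langle G_j,d_{j+r}\rangle\le0,\tag{3.14}$$
$$\langle d_j,x_j-x_{j+r}\rangle=\kappa\Big(1-\frac rT\Big),\qquad\langle G_j,x_j-x_{j+r}\rangle=\kappa c_r.\tag{3.15}$$
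The negative coordinates of $G_j$ sum to $-1$ and have modulus at most $1/n$, so $1\le\|G_j\|^2\le1+1/n$. Summing (3.15) over $r$ and dividing by $T$, we obtain
$$\langle d_j,x_j\rangle=\frac\kappa2+O(1/n),\qquad0<\langle G_j,x_j\rangle\le\frac1n.\tag{3.16}$$
Let $b_0=\frac b2\langle G_j,x_j\rangle$, which does not depend on $j$, and set
$$y_j=(x_j,-b_0),\qquad u_j=(\hat x_j,b-b_0).$$
Then $d_j$ agrees with Definition 3.1, and $h_j=(1-a)d_j$.

*The constraint.* Define $q_0(x,\zeta)=\zeta+\max\{0,\max_jg_j(x),\max_j\hat g_j(x)\}$, where
$$g_j(x)=b_0+b\langle G_j,x-x_j\rangle,\qquad\hat g_j(x)=\frac{3b}{(1-\kappa)n}\big(\langle e_{j+1}-e_j,x-x_j\rangle-\kappa\big).$$
By (3.14)–(3.16),
$$g_j(0)=-b_0,\qquad g_j(x_j)=b_0,\qquad g_j(x_i)<b_0\ \ (i\ne j),\qquad g_j(\hat x_i)<\frac{2b}n\ \ (\text{all }i).$$
The inner product in $\hat g_j$ equals $1$ at $\hat x_j$, $\kappa$ at $x_{j+1}$, $\kappa-1$ at $\hat x_{j+1}$, and $\kappa/T$ at $0$. It vanishes at all other $x_i,\hat x_i$.

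It follows that the maximum is attained only by $0$ at the origin, only by $g_j$ at $x_j$, and only by $\hat g_j$ at $\hat x_j$. In particular, the points are distinct. We have $q_0(y_j)=0$ and $q_0'(y_j)=(bG_j,1)$, which gives (T1). Since $\|d_j-h_j\|=a\|d_j\|$ and $q_0'(y_j)-q_0'(u_j)$ is a vector of $X$ with norm $b+O(1/n)$, condition (T2) holds for large $n$.

*The potential.* Put $\varepsilon=a\kappa/2$, $\sigma=1-a+\varepsilon<1$ and $\nu_j=\sigma/b$. Adding a constant vector to $V$ does not affect the existence of a strict potential. We may therefore consider $\tilde V=V+(\sigma/b)\mathbf e$, whose values are
$$\tilde V(y_j)=d_j-\sigma G_j,\qquad\tilde V(u_j)=(1-a)d_j-\sigma G_j,\qquad\tilde V(0)=(\sigma/b-l_0)\mathbf e.$$
For $1\le r<T$ and large $n$, (3.13) and (3.15) give
$$\langle\tilde V(y_j),x_j-x_{j+r}\rangle\ge\kappa\Big(1-\frac rT\Big)\Big(1-\frac{\sigma T}{T-1}\Big)>0,$$
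$$\langle\tilde V(u_j),x_j-x_{j+r}\rangle\ge-\kappa\varepsilon-O(1/n).$$
Also $\langle\tilde V(y_j),d_i\rangle\ge-1/T$ for all $i$, $\langle\tilde V(u_j),d_i\rangle\ge-1/T$ for $i\ne j$, and $\langle\tilde V(u_j),-d_j\rangle=\varepsilon+(1-a)/T$. With (3.16), these relations yield the following estimates for $s\ne s'$.

| $s$ | $s'$ | $\langle\tilde V(s),s-s'\rangle$ |
|---|---|---|
| $y_j$ | $y_i$ | $>0$ |
| $y_j$ | $u_i$ | $\ge-1/T$ |
| $u_j$ | $y_i$ or $u_i$ | $\ge(1-\kappa)\varepsilon-O(1/n)$ |
| $y_j$ or $u_j$ | $0$ | $\kappa/2+O(1/n)$ |
| $0$ | $y_i$ | $O(1/n)$ |
| $0$ | $u_i$ | $-(\sigma-l_0b)+O(1/n)$ |

Since $\sigma-\kappa/2=\Phi(a)$, (3.8) says that $\varepsilon<\sigma-l_0b<\kappa/2$. Choose $\varphi_1\in(\sigma-l_0b,\kappa/2)$ independently of $n$, and let $\varphi_0=\varphi_1-(1-\kappa)\varepsilon/2>0$. Set
$$\varphi(0)=0,\qquad\varphi(y_j)=\varphi_0,\qquad\varphi(u_j)=\varphi_1.$$
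For large $n$, each row of the table gives (2.1). In particular, (T3) holds. □

**Theorem 3.2.** *Fix any parameters satisfying Condition B, any $k\in(0,1)$ and any $l>l^*$. In every real Hilbert space $H_1$ of dimension at least three, there are data satisfying Condition A with these values of $k$ and $l$, and starting points $s_0=s_1$, such that:*

1. *$q$ and $B$ are $C^\infty$, $B$ is strongly monotone, $q$ has a Slater point, and $f(K)\subseteq K$;*
2. *for every admissible choice of $\delta_m,\theta_m,\gamma_m$, Algorithm 3.1 has $\lambda_m=\lambda_1$ for all $m$, and $\{s_m\}$ is asymptotic in norm to a nonconstant periodic sequence in $K\setminus VI(K,B)$.*

*In particular, $\{s_m\}$ does not converge even weakly, and none of its weak cluster points is a solution. In a Euclidean space whose dimension depends only on $l,\mu,\tau,\mathcal N$, the same holds with $B$ the gradient of a strongly convex function.*

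*Proof.* Apply Lemma 3.3 to the template of Lemma 3.4, or to that of Lemma 3.5 for the last assertion. Take $H_2=Q=H_1$, $A=S_i=I$, and all bifunctions equal to zero. Then $\Omega=VI(K,B)=\{0\}$, and the multiplier is $l$. Small negative multiples of $\mathbf e$ are Slater points, and $K\subseteq\{s:\langle s,\mathbf e\rangle\le0\}$. The algorithm becomes
$$y_m=P_Kw_m,\qquad s_{m+1}=\alpha_mf(z_m)+(1-\alpha_m)v_m.$$
We choose $f$ so that the run reaches the cycle only after $\alpha_m$ and $\epsilon_m$ have become small.

Let $C=\max_j\|Y_j\|$ and $E=\sup_m\epsilon_m$. Choose $m_0\ge1$ such that
$$\epsilon_m+C\alpha_m\le(1-\varrho)\bar r\qquad(m>m_0).\tag{3.17}$$
For numbers $\zeta_{m_0}<\dots<\zeta_1$, define $\hat f:\mathbb R\to H_1$ by
$$\hat f(\zeta)=\begin{cases}0,&\zeta\le C+2\bar r,\\ Y_0/\alpha_{m_0},&|\zeta-\zeta_{m_0}|\le E,\\ \zeta_{m+1}\mathbf e/\alpha_m,&|\zeta-\zeta_m|\le E,\ 1\le m<m_0.\end{cases}$$
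Interpolate affinely in the gaps, and keep $\hat f$ constant beyond the last interval. Choose $\zeta_{m_0},\zeta_{m_0-1},\dots,\zeta_1$, in this order, so large that the intervals are disjoint and $\hat f$ is $k$-Lipschitz. Put $f(s)=\hat f(\langle s,\mathbf e\rangle)$. Then $f$ is a $k$-contraction and $f(K)=\{0\}$.

Start from $s_0=s_1=\zeta_1\mathbf e$. Suppose that $m\le m_0$, $s_m=\zeta_m\mathbf e$ and $s_{m-1}\in\mathbb R\mathbf e$. Then $w_m$ and $z_m$ are positive multiples of $\mathbf e$ within $E$ of $s_m$. Hence $y_m=u_m=v_m=0$, the step size is unchanged, and $s_{m+1}=\alpha_mf(z_m)$. By induction, $s_{m_0+1}=Y_0$ and $\lambda_{m_0+1}=\lambda_1$.

For $m>m_0$, put $j=m-m_0-1$ and $\Delta_m=\|s_m-Y_j\|$. Suppose that $\Delta_m\le\bar r$ and $\lambda_m=\lambda_1$. Since $Y_j\in K$, both $y_m$ and $z_m$ are within $\Delta_m+\epsilon_m\le2\bar r$ of $Y_j$. Thus $f(z_m)=0$. By (3.9) and (3.17), $\lambda_{m+1}=\lambda_1$ and
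$$\Delta_{m+1}\le\varrho\Delta_m+\epsilon_m+C\alpha_m\le\bar r.$$
This inequality therefore holds for all $m>m_0$, and it implies $\Delta_m\to0$. □

### 3.3. Consequences

The same threshold governs the half-space Tseng method without inertia, viscosity or projections onto $K$.

**Corollary 3.1.** *Under Condition A(1), consider the iteration $y_{m+1}=v_m$ defined by (1.3) and (3.1).*

1. *If $VI(K,B)\ne\emptyset$ and every solution has a multiplier at most $l^*$, then $\{y_m\}$ converges weakly to a solution.*
2. *For every $l>l^*$ and $\lambda_1>0$, there is a smooth, strongly monotone problem in $\mathbb R^3$ with multiplier $l$ on which the iteration fails to converge from a nonempty open set of starting points. There is also such a problem of strongly convex minimization in some $\mathbb R^n$.*

*Proof.* In (1), Lemma 3.1 shows that $\|y_m-p\|$ converges for every solution $p$ and that $y_m-u_m\to0$. By Lemma 3.2, every weak cluster point is a solution. Opial's lemma [1] gives weak convergence. Part (2) follows from (3.9) and Lemmas 3.4 and 3.5. □

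Experiments with quadratic constraints cannot reveal the threshold.

**Corollary 3.2.** *If Assumption 3.1 holds and $q$ is quadratic, the conclusion of Theorem 3.1 holds for all $l<2l^*$.*

*Proof.* The middle expression in (3.4) equals $\frac{\lambda_m}2\langle q'(y_m)-q'(u_m),d\rangle$, which is at most $\frac{b_m}2\|d\|^2$. We may therefore use $\Psi(a,b)=\Phi(a)-lb/2$ in Lemma 3.1. □

**Remark 3.2.** A line search does not change the threshold. Suppose that at each iteration a fixed trial step $\bar\lambda$ is halved until
$$\lambda_m\mathcal N(\|By_m-Bu_m\|,\|q'(y_m)-q'(u_m)\|)\le\mu\|y_m-u_m\|.$$
Then $\inf\lambda_m>0$, $\lambda_m\le\bar\lambda$ and $(a_m,b_m)\in\mathcal R$, which suffices for Lemmas 3.1 and 3.2. In the counterexamples built for the step $\bar\lambda$, the first trial is always accepted.

**Remark 3.3.** The failure is not a local instability. In our examples, $q$ is affine and $B-\varepsilon I$ is constant near the solution, so the last computation in Lemma 3.3 shows that the solution is locally attracting for the iteration of Corollary 3.1. Also, $\lambda_1L_2$ must tend to infinity in any family of counterexamples with $l\downarrow l^*$. Indeed, for bounded $\lambda_1L_2$, the function $\Psi$ remains positive on $\mathcal R$ when $l$ is slightly larger than $l^*$.

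## 4. Numerical example

We evaluate (3.2) for three tests and for the parameters used in [15].

**Example 4.1.** For the Euclidean norm and $\tau<1$, differentiation shows that $l^*=\Phi(a)/\sqrt{\mu^2-a^2}$, where $a$ is the unique positive root of
$$\tau a^3+(2-\tau-2\tau\mu^2)a=2(1-\tau)\mu^2.$$
For $\tau=1$, minimizing $(1-\mu^2+b^2)/(2b)$ over $0<b\le\mu$ gives
$$l^*=\begin{cases}1/(2\mu),&\mu\le1/\sqrt2,\\ \sqrt{1-\mu^2},&\mu\ge1/\sqrt2.\end{cases}$$
For $\mathcal N(a,b)=|a|+|b|$, concavity of $\Phi$ gives $l^*=(2-\tau)/(2\mu)$. For the maximum norm, $l^*=\Phi(\mu)/\mu$.

The experiment in [15] uses $\mu=0.6$ and $\tau=0.4$. The root of the cubic is then $a\approx0.3193$, and we obtain Table 1.

**Table 1.** Bounds on the multiplier for $\mu=0.6$ and $\tau=0.4$, rounded to three decimals.

| Test | Bound | Status |
|---|---|---|
| Euclidean norm, condition (1.5) | $0.721$ | sufficient |
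| Euclidean norm, formula (3.2) | $1.158$ | exact |
| Sum norm | $1.333$ | exact |
| Maximum norm | $0.613$ | exact |

**Remark 4.1.** Taking $a=\mu^2$ shows that the Euclidean threshold satisfies $l^*<\sqrt{1-\mu^2}/\mu$. Hence every positive multiplier, however small, admits a counterexample for some $\mu<1$. Adding the hypothesis $l<1$ alone therefore does not repair [15, Theorem 3.1].

On the other hand, replacing $q$ by $cq$ with $c>0$ divides the multiplier by $c$. If a bound $l\le\bar l$ with $\bar l>0$ is known, the smallest scaling that guarantees convergence for all such problems is exactly $c=\bar l/l^*$.

## 5. Conclusions

Under Assumption 3.1, the double inertial method of [15] is guaranteed to converge exactly when the multiplier of the selected solution is at most $l^*$. This range cannot be enlarged by assuming strong monotonicity, infinite differentiability or a Slater point, by restricting the dimension to any number at least three, or by enforcing the same test through backtracking. In unrestricted dimension, assuming that the operator is a gradient does not enlarge it either. We have not determined the exact thresholds in the plane, for gradients in a fixed dimension, or for quadratic constraints.
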